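# A Quadratic Statistical–Computational Gap for Gaussian 1-Bit Compressive Sensing Over the Air in Large Networks, Under Continuous LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) over the air with 1-bit compressive sensing (CS), $U$ workers send the signs of $S$ common Gaussian projections of their $\kappa$-sparse gradients in $\mathbb R^D$. The server must estimate the average normalized gradient from the sum of these signs. We show that the number of channel uses this takes depends on the computing power of the server. For $\kappa\ge2$ and a target error $\varepsilon\le1/20$, let $\Lambda=\varepsilon^{-1}\min\{U,\varepsilon^{-2},D/\kappa\}^{1/2}$. With unlimited computation and moderate channel noise, $\kappa\Lambda$ channel uses are necessary and sufficient up to logarithms. Our main result concerns polynomial-time receivers. Suppose that continuous learning with errors (CLWE) is hard, that $\kappa$ and $U$ are at least a fixed power of $D$, and that $U$ and $1/\varepsilon$ are at most polynomial in $D$. Then, for worst-case gradients and even without channel noise, such receivers need $\kappa\Lambda\min\{\Lambda,U\}+\Lambda^2$ channel uses, up to a factor $D^{o(1)}$. Thresholding needs $O(\kappa\Lambda^2\log D)$. In large networks, meaning $U\ge\Lambda$, polynomial time therefore squares the oversampling ratio $S/\kappa$. For example, $\kappa/\varepsilon^2$ becomes $\kappa/\varepsilon^4$ when $U$ and $D/\kappa$ are at least $1/\varepsilon^2$. No such gap exists for a single worker.

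**Index Terms:** Federated learning, analog aggregation, 1-bit compressive sensing, statistical–computational gap, learning with errors.

## I. Introduction

In FL, a parameter server (PS) repeatedly needs the average of the gradients held by many workers. A multiple access channel adds simultaneous transmissions [2], so all workers can share the same channel uses, and random projections of sparsified gradients shorten the transmission further [3]. Fan, Wang, Huo and Tian [1] proposed sending only the signs of these projections. In their scheme, called OBCSAA, the transmit power does not depend on the gradients. They size it by the rule $S\ge\kappa U$ and decode with a 1-bit CS algorithm such as binary iterative hard thresholding (BIHT).

For one worker and a noiseless channel, decoding is well understood. About $\kappa/\varepsilon$ signs are necessary and sufficient for error $\varepsilon$ [4], and normalized BIHT attains this in polynomial time [5], [6]. For approximately sparse vectors, back-projection methods use about $\kappa/\varepsilon^4$ signs [7], [8]. Superposed nonlinear measurements were studied in [9], where all nodes observe one source through independent matrices. In [10], the PS observes the sign of a sum of projections and decodes by thresholding.

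In OBCSAA the PS observes a sum of signs of different vectors, which is not a function of their average. It consists of a linear measurement of the average and a deterministic distortion. Two questions follow. First, how many channel uses does the average require? Second, can a practical receiver cancel the distortion, as BIHT does for one worker? Our contributions are as follows.

- **A lower bound for all polynomial-time receivers.** Under CLWE, for polynomially related parameters with $\kappa,U\ge D^{\Omega(1)}$, they need $D^{-o(1)}(\kappa\Lambda\min\{\Lambda,U\}+\Lambda^2)$ channel uses in the worst case, at every noise level including zero (Theorem 1).
- **Distortion that acts as noise.** The reason is that, under CLWE, the exact sum of the signs of suitable workers cannot be told from independent noise of amplitude nearly $U$ (Lemma 1).
- **A square law.** For moderate noise, thresholding matches the lower bound when $U\ge\Lambda$, whereas the unrestricted optimum is $\kappa\Lambda$ up to logarithms (Theorems 2 and 3, Corollary 1).

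CLWE [11], [12] has been used to prove hardness of learning periodic neurons [13], one-hidden-layer networks with biases and label noise [14], and halfspaces with noisy labels [15], including homogeneous ones [16]. Noise-free hardness is known for two hidden layers [17]. Those constructions do not apply here. Our halfspaces all pass through the origin, so they cannot form the parallel slabs of a periodic function. Our labels are exact, and the hidden component must have nearly full amplitude. We borrow the rotationally symmetric arrangement in a hidden plane from the statistical query bound of [18], the mixing of different periods from [15], and the removal of small errors by rounding from [19]. The steps that we believe to be new are the representation in Lemma 5 and its use to build up noise from a noiseless channel. The two receivers use standard tools and are included to show that the lower bound is tight.

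Section II gives the model and Section III the lower bound. Section IV presents the receivers, Section V compares the results, and Section VI concludes. Proofs are in the appendices. Throughout, $c,C>0$ are absolute constants and logarithms are natural.

## II. System Model

### A. FL Model

We consider one round with $U$ scheduled workers that hold equally many samples. Signs do not carry norms, so we describe worker $i$ by its normalized top-$\kappa$ gradient $x_i\in\mathbb R^D$. This is an arbitrary unit vector with at most $\kappa$ nonzero entries, where $2\le\kappa\le D$. The PS wants
$$\bar x=\frac1U\sum_{i=1}^U x_i .$$
Gradients of equal, known norm are a special case of the setting of [1], so our lower bounds also apply to the unnormalized average.

### B. Analog Aggregation Transmission Model

*1) Compression and transmission.* The workers share a matrix $\Phi$ with independent rows $a_1,\dots,a_S\sim\mathcal N(0,I_D)$. After channel inversion and rescaling, the PS receives
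$$y_s=\sum_{i=1}^U\operatorname{sign}\langle a_s,x_i\rangle+\sigma\xi_s,\qquad s=1,\dots,S, \tag{1}$$
with independent $\xi_s\sim\mathcal N(0,1)$. Thus $\sigma\ge0$ is the noise amplitude relative to one worker.

*2) Reconstruction.* A receiver maps $(\Phi,y)$ to an estimate $\hat x$ and may be randomized. It is *$\varepsilon$-accurate* if $\Pr(\|\hat x-\bar x\|_2\le\varepsilon)\ge0.9$ for every fixed choice of $x_1,\dots,x_U$. It is *efficient* if it runs in time $\mathrm{poly}(D,S)$. We always take $\varepsilon\le1/20$ and put
$$N=\min\{U,\ \varepsilon^{-2},\ D/\kappa\},\qquad \Lambda=\sqrt N/\varepsilon. \tag{2}$$

## III. The Computational Analysis

### A. Basic Assumption

In the problem $\mathrm{CLWE}(n,\beta)$, a secret $w$ is uniform on the unit sphere of $\mathbb R^n$. One receives independent samples $(a,\phi)$ with $a\sim\mathcal N(0,I_n)$ and must distinguish two cases:

- *planted:* $\phi=n\langle a,w\rangle+e \bmod 1$, with $e\sim\mathcal N(0,\beta^2)$;
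- *null:* $\phi$ is uniform modulo 1 and independent of $a$.

The advantage of a test is the absolute difference of its two acceptance probabilities.

**Assumption 1 (hardness of CLWE).** For every inverse polynomial $\beta(n)$, every randomized polynomial-time test has advantage $n^{-\omega(1)}$.

By [11, Corollary 3.2], a polynomial-time test with non-negligible advantage would give a polynomial-time quantum algorithm that approximates the worst-case lattice problem GapSVP within polynomial factors. That result covers every polynomial frequency of at least $2\sqrt n$; ours is $n$. A classical reduction from standard LWE is given in [12]. As is customary for CLWE, we describe reductions in real arithmetic.

### B. Lower Bound

Let $Z_\lambda$ be the discrete Laplace variable, with $\Pr(Z_\lambda=k)\propto e^{-\lambda|k|}$ for $k\in\mathbb Z$. We first show that half of the workers can imitate noise that contains such a variable.

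**Lemma 1.** Let $n$ be sufficiently large, $0<\beta<1$ and $2n^{26}\le U\le2^n$. There exist a random list $(x_i)$ of at most $U/2$ unit vectors, each $2n$-sparse, in dimension at most $n^{23}$, a number $\lambda\in[n/U,\,n^{28}/U]$, and an integer random variable $X'$ with the following property. Consider
$$\Big(a_s,\ \sum_i\operatorname{sign}\langle a_s,x_i\rangle\Big)_{s\le S}\qquad\text{and}\qquad\big(a_s,\ 4Z_s+X'_s\big)_{s\le S}, \tag{3}$$
where the $a_s$ are standard Gaussian, $Z_s$ and $X'_s$ are copies of $Z_\lambda$ and $X'$, and all of these are independent of each other and of the list. A test that distinguishes the two sequences in time $T$ with advantage $\Delta$ yields a test for $\mathrm{CLWE}(n,\beta)$ with time $T+\mathrm{poly}(n,S,1/\beta)$ and advantage at least
$$n^{-22}\big(\Delta-n^{28}S(\beta+2^{-n})\big).$$
The list and $X'$ can be sampled in time $\mathrm{poly}(n,U)$.

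*Proof.* See Appendix A. ∎

*Remark 1.* The list does not depend on $S$. Under Assumption 1, with $U=\mathrm{poly}(n)$, it imitates noise for any polynomial number of measurements.

**Theorem 1.** Suppose Assumption 1 holds, and fix any $\delta\in(0,1)$. Let $\kappa,U,S,\varepsilon$ and $\sigma\ge0$ be functions of $D$, computable in time $\mathrm{poly}(D)$, with
$$\kappa,\,U\ge D^{\delta},\qquad U,\ 1/\varepsilon\le D^{1/\delta}.$$
If an efficient receiver is $\varepsilon$-accurate for all large $D$, then for all large $D$,
$$S\ \ge\ D^{-\delta}\big(\kappa\Lambda\min\{\Lambda,U\}+\Lambda^2\big). \tag{4}$$

*Proof.* See Appendix B. ∎

*Remark 2.* The hypotheses remain true when $\delta$ is decreased, so the loss in (4) is $D^{o(1)}$. The first term equals $\kappa\Lambda^2$ when $U\ge\Lambda$. The second gives $S\ge D^{-o(1)}\varepsilon^{-2}$ for every admissible $U$. Hence the $1/S$ error decay of BIHT does not survive superposition, whichever efficient decoder is used.

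## IV. Minimization of the Number of Channel Uses

Write $f(a)=U^{-1}\sum_i\operatorname{sign}\langle a,x_i\rangle$. Let $\mathcal F$ be the class of all such functions built from $U$ unit $\kappa$-sparse vectors. Both receivers rest on the identity $\mathbb E[f(a)a]=\sqrt{2/\pi}\,\bar x$.

### A. Efficient Solution via Thresholding

The first receiver is a version of the thresholded back-projection of [7], [8].

**Algorithm 1.** The input is $(\Phi,y)$ and a reference $f_0\in\mathcal F$ whose vectors have average $\bar x_0$. By default $f_0=0$ and $\bar x_0=0$.

1. Form the vectors $\sqrt{\pi/2}\,(y_s/U-f_0(a_s))\,a_s$.
2. Split them into $\lceil C\log D\rceil$ equal blocks. Let $\hat d$ be the coordinatewise median of the block means.
3. Set to zero the entries of $\hat d$ of magnitude at most $2\tau$, where $\tau=1/(6\Lambda\sqrt\kappa)$. Return $\bar x_0+\hat d$.

**Theorem 2.** If $\sigma\le U$ and $S\ge C\kappa\Lambda^2\log D$, then Algorithm 1 with the default reference is $\varepsilon$-accurate. It uses $O(SD)$ operations.

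*Proof.* See Appendix C. ∎

### B. Near-Optimal Solution via Enumeration

An unrestricted receiver can learn the distortion and subtract it, as in the method of control variates.

**Algorithm 2.**

1. By exhaustive search, find $f_0\in\mathcal F$ with $|y_s/U-f_0(a_s)|\le\sigma\sqrt{2\log(200S)}/U$ on the first half of the rows.
2. Run Algorithm 1 on the second half with reference $f_0$.

**Theorem 3.** If $\sigma^2\le U^2/\Lambda$, then Algorithm 2 is $\varepsilon$-accurate with $S=O(\kappa\Lambda\log^5(D/\varepsilon))$. Conversely, for every $\sigma\ge0$, every $\varepsilon$-accurate receiver has $S\ge c\kappa\Lambda/\log^{3/2}(1/\varepsilon)$.

*Proof.* See Appendix D. ∎

## V. Comparison and Evaluation

Theorems 1–3 together give the following statement.

**Corollary 1 (square law).** Under the hypotheses of Theorem 1, let $U\ge\Lambda$ and $\sigma^2\le U^2/\Lambda$. Up to factors $D^{o(1)}$, the smallest ratio $S/\kappa$ that allows accuracy $\varepsilon$ is $\Lambda$ for unrestricted receivers and $\Lambda^2$ for efficient ones.

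The resulting numbers of channel uses are as follows.

| Regime | Unrestricted | Efficient |
|---|---|---|
| $D\ge\kappa/\varepsilon^2$ and $U\ge1/\varepsilon^2$ | $\kappa/\varepsilon^2$ | $\kappa/\varepsilon^4$ |
| $D\le\kappa/\varepsilon^2$ and $U\ge\sqrt{D/\kappa}/\varepsilon$ | $\sqrt{\kappa D}/\varepsilon$ | $D/\varepsilon^2$ |

The theorems also evaluate the rule $S\ge\kappa U$ of [1]. Let $\sigma=0$ and $\kappa U\le D$, and take $\varepsilon=1/(20\sqrt U)$, which is 5% of the norm of an average of $U$ orthogonal unit vectors. Then $\Lambda=20U$. The rule is correct up to logarithms for an unrestricted PS. Under the hypotheses of Theorem 1, an efficient PS needs $\kappa U^2$ channel uses up to $D^{o(1)}$.

The results have the following limits.

- For $U<\Lambda$, Theorems 1 and 2 differ by a factor $\min\{\kappa,\Lambda/U\}$, which we have not closed.
- The lower bounds concern worst-case gradients in one round. They are not bounds on total training time.
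- The matrix $\Phi$ is Gaussian, independent of the gradients, and given to the receiver as an input. Other encoders, and receivers with a trapdoor for $\Phi$ or unlimited preprocessing of it, are not covered.

## VI. Conclusion

Gaussian 1-bit CS has an efficient near-optimal decoder for one worker. Assuming CLWE, this property is lost when many workers are superposed. In the large-network regime of Corollary 1, the distortion can be cancelled in principle, but no efficient receiver improves on thresholding by a polynomial factor. Larger worst-case savings must therefore come from changing the encoder.

## Appendix A: Proof of Lemma 1

The workers will form thin pinwheels in secret planes. The thinnest pinwheels almost never affect a measurement, so they can be replaced by true noise. That noise lets us simulate slightly thicker pinwheels from CLWE samples and replace them in turn. We repeat this, doubling first the thickness and then the amplitude.

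Identify $\mathbb R^2$ with $\mathbb C$. Write $\mathbf e(t)=e^{2\pi\mathrm it}$ and $\hat u(\xi)=\int u(z)\mathbf e(-\langle\xi,z\rangle)\,dz$. Set
$$\Omega=n^2,\qquad B=n^7,\qquad M=n^{17},\qquad \mathbb D=\{|z|\le n\},$$
and let $\ell$ be the odd member of $\{n^4,n^4+1\}$. Circles are centered at the origin. Distances between laws are in total variation.

### A. Random Lattices From CLWE

Let $\zeta\in\mathbb C$ have density $\rho(\zeta)=\Omega^{-2}\rho_0(\zeta/\Omega)$, where $\rho_0(\zeta)$ is proportional to $\exp\big(-1/((|\zeta|-\tfrac12)(3-|\zeta|))\big)$ on $\tfrac12<|\zeta|<3$ and is zero elsewhere. Define the lattice $\mathcal L_\zeta=(\zeta/|\zeta|^2)\mathbb Z[\mathrm i]$. Knowing $z\bmod\mathcal L_\zeta$ is the same as knowing $\langle\zeta,z\rangle$ and $\langle\mathrm i\zeta,z\rangle$ modulo 1.

**Lemma 2.** Given $\zeta$ and CLWE samples, one can produce a standard Gaussian $A\in\mathbb R^{n\times2}$ and a coset of $\mathcal L_\zeta$ in polynomial time, with failure probability at most $2^{1-n}$. In the null case the coset is uniform and independent of $A$. In the planted case it is the coset of $z'=A^\top w+e'$, where $e'\sim\mathcal N(0,\beta^2I_2)$ is independent of $A$.

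*Proof.* Put $\omega=|\zeta|$, $k=\lceil\omega^2/n^2\rceil\ge n^2/4$ and $\varsigma=\omega/(n\sqrt k)$, so that $1-1/k\le\varsigma^2\le1$. Add $k$ samples and divide the vector part by $\sqrt k$. This gives a standard Gaussian $a$ with phase $n\sqrt k\langle a,w\rangle+\mathcal N(0,k\beta^2)$.

Accept with probability $\exp(-(\varsigma^{-2}-1)\|a\|^2/2)$, making up to $n$ attempts. Each succeeds with probability $\varsigma^n\ge1/2$. After acceptance, $a'=a/\varsigma$ is standard Gaussian, and the phase is $\omega(\langle a',w\rangle+e)$ with $e$ Gaussian of variance $k\beta^2/\omega^2\le\beta^2$. Add noise to raise this variance to $\beta^2$.

Do this twice, and put $A=a'_1(\zeta/\omega)^\top+a'_2(\mathrm i\zeta/\omega)^\top$. The two phases specify the coset. Null phases remain uniform and independent throughout. ∎

The law of $(A,e')$ does not depend on $\zeta$. We may therefore average over $\zeta$ with $z'$ held fixed.

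Every coset of $\mathcal L_\zeta$ has at most $49n^6$ points in $\mathbb D$. The density of $\zeta/|\zeta|^2$ is $\psi(v)=\Omega^2\psi_0(\Omega v)$, where $\psi_0$ is a fixed smooth radial density supported in $\frac13\le|v|\le2$. Hence
$$\mathbb E_\zeta\sum_{v\in\mathcal L_\zeta\setminus0}u(z+v)=\int K(v)u(z+v)\,dv,\qquad K(v)=\sum_{k\in\mathbb Z[\mathrm i]\setminus0}\frac{\psi(v/k)}{|k|^2}\le Cn^4. \tag{5}$$
The last bound holds because only $k$ with $\Omega|v|/2\le|k|\le3\Omega|v|$ contribute.

### B. Averages of Periodic Functions

A function on $\mathbb C$ is *symmetric* if rotation by $2\pi/\ell$ preserves it. A *family* $F$ assigns to each $\zeta$ a real $\mathcal L_\zeta$-periodic function $F_\zeta$. The family is *symmetric* if $F_{e^{\mathrm i\alpha}\zeta}(e^{\mathrm i\alpha}z)=F_\zeta(z)$ for $\alpha=2\pi/\ell$.

Write $\mathbb EF(z)=\mathbb E_\zeta F_\zeta(z)$. Let $\bar F_\zeta(z)$ be the average of $F_{e^{\mathrm i\alpha}\zeta}(e^{\mathrm i\alpha}z)$ over $\alpha\in[0,2\pi]$. Then $\bar F$ is a symmetric family. Since $\rho$ is radial, $\mathbb E\bar F(z)$ is the mean of $\mathbb EF$ on the circle through $z$.

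**Lemma 3.** Let $u$ be real, bounded, symmetric and supported in $\mathbb D$, with mean zero on every circle. There is a symmetric family $Tu$, linear in $u$, whose members have mean zero over a period, such that
$$|Tu|\le B\|u\|_\infty,\qquad|\mathbb E\,Tu-u|\le e^{-n^2}\|u\|_\infty .$$

*Proof.* Put $P_\zeta u(z)=\sum_{v\in\mathcal L_\zeta}u(z+v)-|\zeta|^2\int u$. For a Schwartz function, Poisson summation gives $P_\zeta u(z)=|\zeta|^2\sum_{k\ne0}\hat u(k\zeta)\mathbf e(\langle k\zeta,z\rangle)$. Averaging over $\zeta$ and substituting $\xi=k\zeta$ yields
$$\mathbb E_\zeta P_\zeta u(z)-u(z)=\int(m(\xi)-1)\,\hat u(\xi)\,\mathbf e(\langle\xi,z\rangle)\,d\xi, \tag{6}$$
where
$$m(\xi)=\sum_{k\ne0}\frac{|\xi|^2}{|k|^4}\rho(\xi/k)=\frac1{|\xi|^2}\sum_{k}\psi(k/|\xi|)=\sum_{j\in\mathbb Z^2}\hat\psi_0(|\xi|j/\Omega).$$
The last step is Poisson summation again. Now $m=0$ for $|\xi|<\Omega/2$, $\hat\psi_0(0)=1$, and $\hat\psi_0$ decays rapidly. Therefore $|1-m(\xi)|\le C\min\{1,(\Omega/|\xi|)^4\}$. By this bound and (5), both sides of (6) are continuous in $u\in L^1$, so (6) holds for our $u$.

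Define
$$(Tu)_\zeta(z)=P_\zeta u(z)+\frac{\mathbf 1\{\Omega\le|\zeta|<2\Omega\}}{\rho(\zeta)}\operatorname{Re}\sum_{j\ge0}4^j\big(1-m(2^j\zeta)\big)\,\hat u(2^j\zeta)\,\mathbf e(2^j\langle\zeta,z\rangle).$$
This family is periodic with mean zero, and it is symmetric because $\rho$ and $m$ are radial. Each of its two terms is at most $Cn^6\|u\|_\infty$ in magnitude. The dyadic annuli tile $\{|\xi|\ge\Omega\}$, so
$$\mathbb E\,Tu(z)-u(z)=\int_{|\xi|<\Omega}(m(\xi)-1)\,\hat u(\xi)\,\mathbf e(\langle\xi,z\rangle)\,d\xi .$$
The function $u$ is orthogonal to $z^j\bar z^k$ whenever $j+k<\ell$. This follows from symmetry if $j\ne k$, and from the zero circle means if $j=k$. Taylor's theorem then gives $|\hat u(\xi)|\le\|u\|_1(2\pi n^3)^\ell/\ell!\le e^{-n^4}\|u\|_1$ for $|\xi|<\Omega$. This proves the second bound. ∎

**Lemma 4.** Let $F$ be a symmetric family, and let $g$ be a symmetric function with mean $\eta_0$ on every circle. Suppose that $|\eta_0|\le\Delta$, $|\bar F|\le\Delta$, and $|\mathbb EF-g|\le\Delta$ on $\mathbb D$. Then there is a symmetric family $r$ with $|r|\le4B\Delta$ such that $|\mathbb E(F+r)-g|\le3\Delta e^{-n^2}$ on $\mathbb D$.

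*Proof.* The function $u=\mathbf 1_{\mathbb D}(g-\eta_0-\mathbb EF+\mathbb E\bar F)$ satisfies the hypotheses of Lemma 3, and $\|u\|_\infty\le3\Delta$. Take $r=\eta_0-\bar F+Tu$. ∎

### C. Thin Pinwheels

Let $2^{-n}/M\le\eta\le1/M$. Let $g^+$ be the indicator of the $\ell$ open sectors of angle $2\pi\eta/\ell$ centered at the directions $2\pi j/\ell$, and let $g^-(z)=g^+(-z)$. The two sets of sectors are disjoint because $\ell$ is odd. Both functions are symmetric, with mean $\eta$ on every circle.

The *pinwheel* is $G_\eta=g^+-g^-$. For a small angle $\alpha_0$, the expression $\operatorname{sign}\sin(\alpha+\alpha_0)+\operatorname{sign}\sin(\alpha_0-\alpha)$ equals $2$ when $|\alpha|<\alpha_0$, equals $-2$ on the opposite sector, and vanishes almost everywhere else. Hence there are unit vectors $u_j\in\mathbb R^2$ with
$$2G_\eta(z)=\sum_{j=1}^{2\ell}\operatorname{sign}\langle u_j,z\rangle\quad\text{almost everywhere.} \tag{7}$$

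**Lemma 5.** Put $\gamma=4B^2\eta$. There are families $F^+,F^-$ with $|\mathbb EF^\pm-g^\pm|\le e^{-n^2}$ on $\mathbb D$, such that at every $(\zeta,z)$ one of the following holds:

1. $|F^+|\le2\gamma$ and $|F^-|\le2\gamma$;
2. $|F^+-1|\le2\gamma$ and $|F^-|\le\gamma^2$;
3. $|F^--1|\le2\gamma$ and $|F^+|\le\gamma^2$.

*Proof.* Let $R^\pm=\{g^\pm=1\}\cap\mathbb D$, each of area $\pi n^2\eta$. Let $H^\pm_\zeta(z)$ indicate that $z+\mathcal L_\zeta$ meets $R^\pm$. These families are symmetric, and $H^\pm=1$ on $R^\pm$. Moreover,
$$\mathbb EH^\pm\le B\eta\ \text{ off }R^\pm,\qquad\bar H^\pm\le B\eta\ \text{ everywhere}. \tag{8}$$
The first bound follows from (5). For the second, each of the at most $49n^6$ coset points in $\mathbb D$ lies in a randomly rotated $R^\pm$ with probability at most $\eta$.

By (8), Lemma 4 applies to $F=H^+(1-H^-)$ and $g=g^+$ with $\Delta=B\eta$. It gives a family $r$ with $|r|\le\gamma$.

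Next consider $F'=-rH^-$. By (8), $|\bar F'|\le\gamma B\eta$ everywhere and $|\mathbb EF'|\le\gamma B\eta$ off $R^-$. On $R^-$ we have $F=g^+=0$ and $H^-=1$. There, $|\mathbb EF'|=|\mathbb Er|\le3B\eta e^{-n^2}\le\gamma B\eta$. So Lemma 4 applies to $F'$ and $g=0$ with $\Delta=\gamma B\eta$. It gives $r'$ with $|r'|\le\gamma^2$.

Put
$$F^+=(F+r)+(F'+r')=(1-H^-)(H^++r)+r'.$$
The two approximation errors add up to at most $e^{-n^2}$. Define $F^-$ in the same way with the signs exchanged. Case 1 holds if $H^+=H^-$. Otherwise case 2 or case 3 holds. ∎

The values $F^\pm_\zeta(z)$ can be computed to accuracy $\beta$ in time $\mathrm{poly}(n,1/\beta)$, with failure probability $2^{-n}$. Indeed, they arise from explicit functions by a fixed number of linear operations of norm $\mathrm{poly}(n)$. These are sums of polynomially many terms, geometrically convergent series, and integrals that can be estimated by sampling.

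### D. Simulating One Pinwheel

Let $V(\eta)$ equal $+1$ and $-1$ with probability $\eta$ each, and $0$ otherwise.

**Lemma 6.** Let $2^{-n}/M\le\eta'\le\eta\le1/M$. Suppose either that $q=1$ and $\eta=2\eta'$, or that $q=2$ and $\eta=\eta'=1/M$. Let $X$ be a sum of $M$ independent copies of $V(\eta')$. From CLWE samples one can generate, in time $\mathrm{poly}(n,1/\beta)$, a pair whose law is within $Cn^4(\beta+2^{-n})$ of

- $(A,\ X+qG_\eta(A^\top w))$ in the planted case, for each $w$;
- $(A,\ X+qV(\eta))$ in the null case.

Here $A$, $X$ and $V(\eta)$ are independent.

*Proof.* Let $p$ be the law of $X$. Put $\mu=M\eta'\le1$ and $\pi_j=\binom Mj\eta'^{\,j}$. Then $e^{-4}\pi_{|k|}\le p(k)\le\pi_{|k|}$. The lower bound counts the outcomes with exactly $|k|$ nonzero terms, and the upper bound is a union bound. Also $\mu/(4n)\le\pi_{j+1}/\pi_j\le1$ for $j\le n+3$. Hence
$$p(k')\le e^4(4n/\mu)^{|k-k'|}\,p(k)\qquad\text{for }|k|,|k'|\le n+4 .$$
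Put $\Gamma=e^4(4n/\mu)^q$. In both settings $\gamma\Gamma\le C/n\le1/10$.

Draw $\zeta$, apply Lemma 2, and evaluate $F^\pm$ on the resulting coset. Define
$$Q(k)=(1-F^+-F^-)\,p(k)+F^+p(k-q)+F^-p(k+q).$$
These numbers sum to 1. They are nonnegative for $|k|\le n$. In case 1 of Lemma 5,
$$Q(k)\ge p(k)(1-4\gamma-4\gamma\Gamma)\ge0 .$$
In case 2,
$$Q(k)\ge p(k-q)(1-2\gamma-3\gamma\Gamma-\gamma^2\Gamma^2)\ge0,$$
and case 3 is symmetric. Furthermore $\sum_{|k|>n}|Q(k)|\le C/(n-1)!\le2^{-n}$. Output $A$ together with a sample of $Q$, restricted to $|k|\le n$ and normalized. Computing $F^\pm$ only to accuracy $\beta$, and clipping negative values, changes the law by $O(\beta)$.

In the planted case, fix $z'\in\mathbb D$; the complement has probability below $2^{-n}$. Since $Q$ is affine in $F^\pm$, its average over $\zeta$ is within $Ce^{-n^2}$ of the law of $X+qG_\eta(z')$. Each sign in (7) differs between $z'$ and $A^\top w$ with probability at most $\beta$. This proves the first claim.

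In the null case the output integer is independent of $A$. Its law depends only on the law of $\zeta$ and the coset. In the planted case the coset is within $2^{-n}$ of uniform, because its two phases are independent Gaussians of standard deviation at least $n^2/2$, reduced modulo 1. The null output law is therefore within $2^{-n}$ of the planted marginal. Finally, $G_\eta(A^\top w)$ has the law of $V(\eta)$. ∎

### E. The Hybrid Argument

Let $J=\lfloor\log_2(U/(2n^{26}))\rfloor$, so $0\le J\le n$. For $j=-n,\dots,J$, level $j$ consists of $n^{20}$ pinwheels with
$$\eta_j=2^{\min(j,0)}/M,\qquad h_j=2^{\max(j,0)}.$$
Each pinwheel has its own block of $2n$ coordinates and its own uniform secret $w$. It is realized by $h_j$ copies of each of the $2\ell$ unit vectors $wu^\top$, where $u$ ranges over the vectors in (7). If $A$ is the corresponding block of a row, these workers contribute $2h_jG_{\eta_j}(A^\top w)$.

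There are at most $n^{22}$ pinwheels and $n^{23}$ coordinates. The number of workers is at most $2\ell n^{20}(n+2^{J+1})\le n^{26}2^J\le U/2$.

We replace the values of the pinwheels by independent copies of $V(\eta_j)$. At level $-n$, the old and new values are all zero except with probability $4n^3S2^{-n}$, so we replace that level at once. We then replace the other pinwheels one at a time, in increasing order of level.

When a pinwheel of level $j$ is due, level $j-1$ has already been replaced. Together with $M$ variables of that level, the pinwheel contributes $2h_{j-1}(X+qG_{\eta_j})$, where $q=h_j/h_{j-1}$. Apply Lemma 6 to each of the $S$ rows, and sample everything else directly. Planted samples give the hybrid before the replacement, and null samples give the hybrid after it, each within $Cn^4S(\beta+2^{-n})$. Choosing one replacement uniformly at random gives the stated advantage. It remains to show that the fully replaced sum is within $C2^{-n}$ of $4Z_\lambda+X'$.

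Each of the levels $0,\dots,J$ has $2n^3$ nonzero variables on average. Except with probability $2^{-n}$, all of them have at least $n^3$. The signs of the first $n^3$ nonzero variables at each level are fair and independent of everything else. For fair signs $\epsilon_j$,
$$2\sum_{j=0}^J2^j\epsilon_j=4R-2(2^{J+1}-1),$$
with $R$ uniform on $\{0,\dots,2^{J+1}-1\}$. The sum is thus $4(R_1+\dots+R_{n^3})$ plus an independent term, where the $R_i$ are independent copies of $R$.

Put $\lambda=n/2^J$, which lies in $[n/U,\,n^{28}/U]$. Let $Z^\circ$ be $Z_\lambda$ conditioned on $|Z_\lambda|<2^J$, an event of probability at least $1-2e^{-n}$. All atoms of $Z^\circ$ are at most $\lambda=2n\cdot2^{-(J+1)}$. So the law of $R$ is a mixture that gives weight $1/(2n)$ to the law of $2^J+Z^\circ$. Except with probability $e^{-n^2/2}$, some $R_i$ is drawn from this component. Separate the first such $Z^\circ$, and let $X'$ be everything that remains. ∎

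## Appendix B: Proof of Theorem 1

### A. Preparation

We use the following standard reduction from estimation to testing.

**Lemma 7.** Let $\theta$ be uniform on $\{\pm1\}^K$. Suppose that $K$ designated coordinates of $\bar x$ equal $\nu\theta_1,\dots,\nu\theta_K$, with $\nu>0$ and $\nu^2\ge12.5\,\varepsilon^2/K$. Then an $\varepsilon$-accurate receiver guesses a uniformly chosen entry of $\theta$ with probability at least $0.82$. Any observation that allows a guess with probability $0.8$ has mutual information at least $K/6$ with $\theta$.

*Proof.* An error of at most $\varepsilon$ leaves at most $\varepsilon^2/\nu^2\le0.08K$ wrong signs, and $0.9\cdot0.92>0.82$. Fano's inequality for each bit and concavity give information at least $K(\log2-H_b(0.2))\ge K/6$, where $H_b$ is the binary entropy. ∎

Suppose that (4) fails for infinitely many $D$. For those $D$ we have $S\le\mathrm{poly}(D)$. Put $n=\lceil D^{\delta/300}\rceil$, so that $\kappa,U\ge n^{200}$ and all sizes are polynomial in $n$. Given $n$, a test can find such a $D$, if there is one, by search. Choose an inverse polynomial $\beta$ with $n^{28}S\beta\to0$. Our tests add the channel noise themselves, so we omit it below.

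At most $U/2$ workers receive the list of Lemma 1, on at most $D/4$ coordinates. At most $U/2$ *signal workers*, on other coordinates, encode $\theta$ as in Lemma 7. Any remaining workers hold a fixed basis vector on a further coordinate. Their contribution is a known function of $\Phi$.

A test for (3) can sample the signal workers and the remaining columns of $\Phi$, run the receiver, and check one random entry of $\theta$. By Lemma 1 and Assumption 1, the success probability changes by $o(1)$ when the contribution of the list is replaced by $4Z_s+X'_s$. We call the result the *ideal experiment*. In it, the guess is correct with probability at least $0.8$.

The signal workers use the following function. For an integer $P\ge1$ and $0<t\le1$, let $v_i\in\mathbb R^2$ be the unit vector at angle $\pi i/P$, and put
$$W(z,b)=\frac12\sum_{i=1}^P\sum_\pm\operatorname{sign}(\pm\langle v_i,z\rangle+tb)=\operatorname{sign}(b)\cdot\#\{i:|\langle v_i,z\rangle|<t|b|\},$$
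where the equality holds almost everywhere. Let $\varrho=\min\{1,t|b|/|z|\}$. The counted angles lie in an arc of length at most $\pi\varrho$ modulo $\pi$. Hence $|W|\le P\varrho+1$, and the mean of $|W|$ on the circle through $z$ is at most $P\varrho$.

For independent standard Gaussian $z$ and $b$, we have $\mathbb E\varrho\le t\,\mathbb E|b|\,\mathbb E|z|^{-1}=t$ and $\Pr(\varrho>x)\le t^2/(2x^2)$. Therefore
$$\mathbb E\varrho^2\le t^2\log(e/t),\qquad\mathbb EW^2\le P^2t^2\log(e/t)+Pt. \tag{9}$$
In both applications below $t\ge\varepsilon$, so $\log(e/t)\le n$.

### B. The First Term of (4)

Put
$$L=\lfloor\min\{U/16,\ D/\kappa,\ (20\varepsilon)^{-2}\}\rfloor,\quad P=\lfloor U/(8L)\rfloor,\quad t=20\varepsilon\sqrt L,\quad k=\lfloor\kappa/2\rfloor .$$
Then $N/800\le L\le N$. Place the $v_i$ in a fixed coordinate plane. For each $j\le L$, take $\theta^{(j)}\in\{\pm1\}^k$ on its own block of coordinates. Group $j$ consists of two copies of each of the vectors
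$$\big(\pm v_i+t\theta^{(j)}/\sqrt k\big)/\sqrt{1+t^2}.$$
This uses $4PL\le U/2$ workers. Since $P\ge U/(16L)$, Lemma 7 applies with $K=Lk$ and $\nu=4Pt/(U\sqrt{k(1+t^2)})$.

In one row the groups contribute $4\sum_jW(z,b_j)$, where $z$ and the $b_j=\langle a,\theta^{(j)}\rangle/\sqrt k$ are independent standard Gaussians. Given $z$, the summands are independent and centered.

For an integer $d$, the log-likelihood ratio of $Z_\lambda+d$ to $Z_\lambda$ is at most $\lambda|d|$ in magnitude. So their Kullback–Leibler divergence is at most $\min\{\lambda|d|,(e^{\lambda|d|}-1)^2\}\le3\lambda^2d^2$. In the ideal experiment, reveal the $X'_s$ and compare with the law that has no signal. Lemma 7 and (9) give
$$\frac{Lk}6\le I(\theta;y,\Phi)\le3S\lambda^2L\,\mathbb EW^2\le CSn^{57}\Big(\varepsilon^2+\frac{\varepsilon\sqrt L}U\Big).$$
Hence
$$S\ge cn^{-57}\kappa\Lambda\min\{\Lambda,U\}. \tag{10}$$

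### C. The Second Term of (4)

We show that $S\ge n^{-160}\Lambda^2$. Since $\Lambda^2\le\varepsilon^{-4}$, we may assume $\varepsilon\le n^{-40}$. This time the planes of the signal workers are secret too. Put $P=\ell$ and
$$L=\max\{1,\lfloor N/n^{80}\rfloor\},\qquad h=\Big\lfloor\frac U{n^{41}L}\Big\rfloor,\qquad t=\frac{3\varepsilon U}{2h\ell\sqrt L}.$$
Then $h\ge1$, $\varepsilon\le t\le3n^{37}\varepsilon\sqrt L\le1$ and $\lambda h\ell\le2n^{-9}$.

Group $j\le L$ has a bit $\theta_j$, a uniform secret $w_j$, a block of $2n$ coordinates, and one more basis vector $e_j$. It consists of $2h$ copies of each of the vectors
$$(\pm w_jv_i^\top+t\theta_je_j)/\sqrt{1+t^2}.$$
It contributes $4h\theta_jW(A^\top w_j,b)$, where $(A,b)$ are its entries of the row. This uses $4h\ell L\le U/2$ workers and at most $D/2$ coordinates. Lemma 7 applies with $K=L$ and $\nu^2\ge18\varepsilon^2/L$.

We construct a test for CLWE. It chooses $j$ uniformly and samples the ideal experiment, including $\theta$, except that the CLWE secret plays the role of $w_j$. For each row it must then simulate $(A,\ b,\ Z+h\theta_jW)$. Let $p$ be the law of $Z_\lambda$. The test samples $b$ and defines, for $k\in\mathbb Z$,
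$$p_k(z)=p(k-h\theta_jW(z,b)),\qquad u_k=\mathbf 1_{\mathbb D}(p_k-\bar p_k),$$
where $\bar p_k(z)$ is the mean of $p_k$ on the circle through $z$. Each $u_k$ satisfies the hypotheses of Lemma 3. From $|p_k-p(k)|\le2\lambda h|W|\,p(k)$ we get
$$\|u_k\|_\infty\le4\lambda h\ell\,p(k),\qquad|\bar p_k-p(k)|\le2\lambda h\ell\varrho\,p(k). \tag{11}$$
Since $4B\lambda h\ell<1$ and $\sum_ku_k=0$, the numbers $Q(k)=p(k)+Tu_k$ form a probability distribution. The test draws $\zeta$, applies Lemma 2, and samples from $Q$ on the resulting coset. Truncating to $|k|\le U$ and evaluating $T$ as in Appendix A takes polynomial time, with total error $o(1)$. The test accepts if the receiver guesses $\theta_j$.

In the null case, $Tu_k$ averages to zero over the uniform coset. The simulated integer then has law $p$ and is independent of $(A,b,\theta_j)$. The test accepts with probability $1/2+o(1)$.

In the planted case, given $b$ and $z'\in\mathbb D$, the simulated law is within $e^{-n^2}$ of $p_k(z')+p(k)-\bar p_k(z')$. By (11) and $p_k\ge p(k)/2$, the $\chi^2$-divergence of this law from $(p_k(z'))_k$ is at most $8(\lambda h\ell\varrho)^2$. The first bound of (9) also holds for $z'$, whose variance is larger. The total Kullback–Leibler divergence over all rows is therefore at most
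$$8Sn(\lambda h\ell t)^2\le18Sn^{57}\varepsilon^2/L .$$
Replacing $z'$ by $A^\top w_j$ changes $W$ in some row with probability at most $2\ell S\beta=o(1)$.

If the divergence were at most $1/50$, Pinsker's inequality would make the test accept with probability at least $0.7-o(1)$. This contradicts Assumption 1. Hence $S\ge L/(900n^{57}\varepsilon^2)\ge n^{-160}\Lambda^2$.

Together with (10) and $n^{200}\le D^\delta$, this gives (4) for all large $D$ in our sequence, a contradiction. ∎

## Appendix C: Proof of Theorem 2

We allow any reference $f_0$ that is independent of the rows used. The vectors in step 1 have mean $d=\bar x-\bar x_0$. Suppose that their coordinates have second moments at most $v$, and that
$$S\ge C\log D\cdot\max\{1,\ v\kappa\Lambda^2\}. \tag{12}$$
Apply Chebyshev's inequality within blocks, Hoeffding's inequality across blocks, and a union bound over coordinates. This gives $\|\hat d-d\|_\infty\le\tau$ before thresholding, with probability $0.99$.

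After thresholding, coordinate $k$ has error at most $\min\{|d_k|,3\tau\}$. We have $\|d\|_1\le2\sqrt\kappa$, and $d$ has at most $2\min\{\kappa U,D\}$ nonzero entries. The squared error is thus at most
$$\min\big\{18\tau^2\min\{\kappa U,D\},\ 6\tau\sqrt\kappa\big\}\le\varepsilon^2 .$$
Here the second expression is used if $N=\varepsilon^{-2}$, and the first otherwise. For $f_0=0$ and $\sigma\le U$, we may take $v=\pi$. ∎

## Appendix D: Proof of Theorem 3

### A. Achievability

Let each half have $S_0$ rows. Put $l=\log(DS)$ and $\Delta=\sigma\sqrt{2\log(200S)}/U$. With probability $0.99$, the true $f$ is feasible in step 1, and then $|f_0-f|\le2\Delta$ on the first half. We bound $\mathbb E(f_0-f)^2$ by the sampling argument used for voting classifiers in [20].

Fix $t\in(0,1]$ and $q\ge8/S_0$. Let $\mathcal E$ be the event that some $f'\in\mathcal F$ has $|f'-f|\le2\Delta$ on the first half and yet $\Pr_a(|f'-f|>2\Delta+2t)\ge q$. Draw $S_0$ auxiliary rows. On $\mathcal E$, with probability at least $1/2$, at least $qS_0/2$ of them have $|f'-f|>2\Delta+2t$.

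By Sauer's lemma, $\kappa$-sparse vectors produce at most $(D(2S_0+1))^\kappa$ sign patterns on these $2S_0$ rows. Sample workers at random and apply Hoeffding's inequality. This shows that each $f'$ is within $t$, on all these rows, of an average of $\lceil2t^{-2}\log(8S_0)\rceil$ patterns. There are at most $\exp(C\kappa l^2/t^2)$ such averages.

The average that approximates our $f'$ deviates from $f$ by more than $2\Delta+t$ on no original row, and on at least $qS_0/2$ auxiliary rows. Swap each original row with its auxiliary row independently at random. A fixed average then has this property with probability at most $2^{-qS_0/2}$. Hence $\Pr(\mathcal E)\le1/(1000S)$ for $q=C\kappa l^2/(t^2S)$.

Summing over dyadic $t\in[1/S,1]$ gives, with probability at least $0.98$,
$$\mathbb E_a(f_0-f)^2\le C(\Delta^2+\kappa l^3/S).$$
Truncating $a_k^2$ at $4\log S$ gives $\mathbb E[(f_0-f)^2a_k^2]\le Cl\,\mathbb E(f_0-f)^2+C/S$. So in Appendix C we may take
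$$v=Cl^4(\kappa/S+\sigma^2/U^2)\le Cl^4(\kappa/S+1/\Lambda).$$
Then (12) holds when $S$ is a sufficiently large constant multiple of $\kappa\Lambda\log^5(D/\varepsilon)$.

### B. Converse

We may assume $\sigma=0$, since the receiver can add noise. Put
$$L=\lfloor\min\{U,\ D/\kappa,\ (20\varepsilon)^{-2}\}\rfloor,\qquad t=20\varepsilon\sqrt L,\qquad k=\kappa-1 .$$
For each $j\le L$, let $\lfloor U/L\rfloor$ workers hold $(e_1+t\theta^{(j)}/\sqrt k)/\sqrt{1+t^2}$. Here the $\theta^{(j)}\in\{\pm1\}^k$ are uniform and lie on disjoint blocks that avoid coordinate 1. The remaining workers hold $e_1$. Lemma 7 applies with $K=Lk$ and $\nu^2\ge50\varepsilon^2/K$.

Given $a_s$, the value $y_s$ is determined by the number of groups whose sign differs from that of $\langle a_s,e_1\rangle$. This number lies in $\{0,\dots,L\}$. It is nonzero only if $|\langle a_s,e_1\rangle|\le t\max_j|b_j|$, where $b_j=\langle a_s,\theta^{(j)}\rangle/\sqrt k$. That event has probability at most $t\sqrt{2\log(2L)}$.

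Since $t\ge\varepsilon$ and $L\le\varepsilon^{-2}$, the entropy of this number is at most $Ct\log^{3/2}(1/\varepsilon)$. Therefore
$$Lk/6\le I(\theta;y,\Phi)\le CSt\log^{3/2}(1/\varepsilon).$$
As $L\ge N/800$, this gives $S\ge c\kappa\Lambda/\log^{3/2}(1/\varepsilon)$. ∎
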